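\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\expert}{\pi^*}
\newcommand{\learner}{\hat\pi}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\safe}{\mathsf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dm}{\textsc{DisMatch}}
\newcommand{\alcov}{\textsc{ALICE-Cov}}

\title{Imitation Learning Without Density Ratios:\\ The Price of Not Querying the Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spencer et al.\ (2021) showed that cached demonstrations and a simulator give an imitation gap of $uT(\epsilon+\gamma)$, where $T$ is the horizon, $u$ the cost of one mistake and $\epsilon$ a classification loss. Their theorem assumes unlimited data, a finite learner--expert density ratio, and an estimate of that ratio with error $\gamma$. We remove these three requirements. If the policy class $\Pi$ can attain loss $\epsilon$ on every reachable state distribution, then $N$ demonstrations and an exact simulator give the gap
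\[
2uT\bigl(\epsilon+O(\sqrt{\epsilon\ell/N}+\ell/N)\bigr),\qquad \ell=\log(4T|\Pi|/\delta),
\]
with probability $1-\delta$. No coverage condition and no class of ratios, rewards or values is needed. The leading term is twice what an interactive expert guarantees, and the factor $2$ is optimal. The learner must sometimes act outside $\Pi$: any method that stays inside loses a factor $\Omega(\min\{C,T\})$, even when the density ratio is at most $C$.

We also determine how much simulation is needed. With $M$ simulator calls, $\log M\lesssim T$, the best factor is $\min\{C,T/\log M\}$ up to logarithms. If the expert's distribution can be regained in $k$ steps, then $T\ell\exp(\tilde O(k))$ calls give a constant factor, and the exponential dependence on $k$ is necessary.
\end{abstract}

\section{Introduction}

An imitation learner is trained on states chosen by an expert and tested on states chosen by itself. When it cannot represent the expert exactly, these two distributions separate, and a small classification loss can turn into a large loss of performance.

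Take a delivery robot whose policy class cannot express one short maneuver, a lane change before a fork. Every policy in the class takes the wrong branch. The demonstrations say little about that branch, so the robot makes mistakes for the rest of its route. The class may well contain a policy that would drive the branch correctly, but the data do not identify it.

One remedy is to ask the expert. Forward training and \textsc{DAgger} \cite{rb10,rgb11} request labels on the learner's own states and reduce the gap from $T^2\epsilon$ to $uT\epsilon$. Spencer et al.\ \cite{spencer} proposed a second remedy, which needs only a simulator. If the expert covers the learner's states, their algorithm \alcov{} reweights the cached demonstrations by an estimated density ratio. The error of that estimate enters the bound, and nothing is guaranteed where coverage fails.

Our starting point is that the robot can see the danger without labels. On the wrong branch, policies that fit the demonstrations contradict one another. We therefore ask the learner to \emph{disagree with each member of the class no more often, on its own states, than the expert does on the expert's states}. This requirement can be checked in the simulator. It can always be met, since the expert meets it. It also bounds the learner's on-policy error, without ever identifying a good member of the class.

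This paper contributes the following.
\begin{enumerate}
\item A finite-sample guarantee with leading term $2uT\epsilon$ that involves no density ratio (Theorem~\ref{thm:exact}). \alcov{} cannot attain it with any ratio estimator (Theorem~\ref{thm:inclass}).
\item The same guarantee, with factor $2+\kappa$, from a number of simulator calls independent of the number of states (Theorem~\ref{thm:sample}). This includes multi-step recoverability, a direction left open in \cite{spencer}.
\item Lower bounds showing that the factor $2$ is exact and that the exponents in the simulation cost are optimal in $T/\kappa$ and $k$, up to logarithms (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries: The Cached Expert Problem}

Consider an MDP with a finite but arbitrarily large state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $T$, transition kernels $P_t$, and unobserved costs $c_t(s,a)\in[0,1]$. A \emph{policy} $\mu$ may be randomized and may depend on the history. We write $\rho^\mu_t$ and $d^\mu_t$ for the laws of $s_t$ and $(s_t,a_t)$ under $\mu$, and $J(\mu)$ for its expected total cost. The expert $\expert$ is a Markov policy with cost-to-go $Q^*_t$ and laws $\rho^*_t,d^*_t$. We are given $N$ independent expert trajectories and a finite class $\Pi$ of \emph{rules} $\pi:\mathcal S\to\Delta(\mathcal A)$.

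Let $u$ satisfy $Q^*_t(s,a)-Q^*_t(s,a^*)\le u$ whenever $\expert_t(a^*|s)>0$. For a deterministic expert this is the usual bound on the disadvantage. The performance difference lemma \cite{kl02} states that $J(\mu)-J(\expert)=\sum_t\E_\mu[Q^*_t(s_t,a_t)-\E_{a^*\sim\expert_t(s_t)}Q^*_t(s_t,a^*)]$. Hence
\begin{equation}\label{eq:pdl}
J(\mu)-J(\expert)\le uT\err(\mu),\qquad
\err(\mu):=\frac1T\sum_{t=1}^T\E_\mu\bigl[1-\expert_t(a_t|s_t)\bigr].
\end{equation}

\paragraph{Classification loss.}
The loss of a rule on the states visited by $\mu$, and the best such loss, are
\[
L^\mu_t(\pi)=\E_{s\sim\rho^\mu_t,\,a^*\sim\expert_t(s)}[1-\pi(a^*|s)],\qquad
\epsilon(\mu)=\frac1T\sum_{t=1}^T\min_{\pi\in\Pi}L^\mu_t(\pi).
\]
We put $L^*_t=L_t^{\expert}$ and $\eb=\sup_\mu\epsilon(\mu)$. With unlimited expert queries, forward training \cite{rb10} returns a policy with $\err(\learner)=\epsilon(\learner)\le\eb$. This is the interactive benchmark. We say that the \emph{density ratio is at most $C$} if $\rho^\mu_t\le C\rho^*_t$ for all $\mu$ and $t$.

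\paragraph{Simulators.}
An \emph{exact simulator}, the model of \cite{spencer}, provides the state distributions of every policy. We treat this as known dynamics. A \emph{sampling simulator} is weaker. One call draws an initial state, or draws $s'\sim P_t(\cdot|s,a)$ for a chosen action $a$ and a state $s$ already observed at time $t$. The learner may call it during training and while choosing actions.

The result we improve is the following. We read $\gamma$ as a mean absolute error, as its proof requires.

\begin{theorem}[Theorem 4 in \cite{spencer}]\label{thm:alice}
Let $\learner=(\learner_1,\dots,\learner_T)\in\Pi^T$. Suppose that for every $t$ the ratio $r_t=\rho_t^{\learner}/\rho_t^*$ is finite, that an estimate $\hat r_t$ satisfies $\E_{\rho_t^*}|\hat r_t-r_t|\le\gamma$, and that $\E_{d^*_t}[\hat r_t(s)(1-\learner_t(a|s))]\le\epsilon$. Then $J(\learner)\le J(\expert)+uT(\epsilon+\gamma)$.
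\end{theorem}

\begin{problem}\label{prob}
Can finitely many demonstrations and a simulator guarantee a gap of $O(uT\eb)$, when the density ratio is neither bounded nor estimable? If so, how much simulation does it take?
\end{problem}

\section{Moments, Disagreement and Domain Adaptation}

Earlier work on misspecified imitation without queries follows two main routes. The first matches moments. Apprenticeship learning \cite{an04,ss07,sbs08}, \textsc{Fail} \cite{sun19} and the framework of \cite{swamy21} obtain linear dependence on $T$ from a given class that contains the cost or the expert's value function. The two moment-matching theorems of \cite{spencer} also need such a class, together with either Bellman completeness or a ratio estimate. We are given only $\Pi$.

The second route competes with the in-class policy whose distribution is closest to the expert's. Rohatgi et al.\ \cite{rohatgi25} do this in Hellinger distance between trajectories. Espinosa-Dice et al.\ \cite{espinosa25} do it with known dynamics, with factor $3$ in total variation between occupancies. These distances already include compounding. In the delivery example they are of constant order while $\eb=O(1/T)$. Recent separations between offline and interactive imitation \cite{viano26,zhang26} rest on assumptions about values or rewards, and do not address Problem~\ref{prob}.

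Our method has several ancestors. The closest is the work of Brantley et al.\ \cite{brantley20}, who penalize disagreement within an ensemble of cloned policies. Their bound is for a realizable expert and carries a problem-dependent coefficient built from density ratios and ensemble variance. The triangle inequality we use is the one behind the ``ideal joint error'' of Ben-David et al.\ \cite{bd10}. In domain adaptation it leaves a divergence between two fixed distributions. In imitation the learner chooses the target distribution and can remove that term. The idea of moving outside a class, to a point no farther from any hypothesis than the truth is, gives the optimal factor $2$ in density estimation \cite{bkm19}. Our linear program and multiplicative-weights loop are those of \cite{sbs08} and \cite{ss07}, applied to disagreement features.

For planning we combine soft policy iteration \cite{geist19,cen22} with recursive sampling \cite{kmn02,grill19}. We prove the convergence estimate that we need and make no claim of novelty for the planner itself. Our lower bounds use combination locks \cite{kal16} and, as in \cite{bu12}, domains too large for samples to collide.

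\section{The Covariate Shift Spectrum with Finite Data}

We revisit the three regimes of \cite{spencer} with $N$ finite and independent of $|\mathcal S|$.

\subsection{The \textsc{Easy} Regime: Realizable}
If the expert is deterministic and each $\expert_t$ lies in $\Pi$, then $\eb=0$. Behavior cloning is consistent here and is well understood \cite{foster24}. Still, for a non-stationary expert its gap can be quadratic in $T$ when the interactive gap is linear \cite{rajaraman21}. Theorem~\ref{thm:exact} gives the linear rate $12uT\ell/N$ without queries.

\subsection{The \textsc{Hard} Regime: Misspecified, Unbounded Ratio}
In \cite{spencer} an interactive expert is regarded as indispensable in this regime. That is correct if the class is only known to be accurate on states reached by the expert and by in-class policies (Appendix~\ref{app:rollin}). Theorem~\ref{thm:exact} shows that it stops being so once the class can fit every reachable distribution.

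\subsection{The \textsc{Goldilocks} Regime: Misspecified, Bounded Ratio}
Here Theorem~\ref{thm:alice} applies, and the question is whether $\gamma$ can be made small. In general it cannot. Call a learner \emph{in-class} if it only plays actions that some rule of $\Pi$ plays at the current state. Behavior cloning and all variants of \textsc{ALICE} are in-class.

In our lower bounds, a \emph{hard instance for $\epsilon$} has a deterministic expert, $|\Pi|=2$, $\eb\le\epsilon$, and cost $c_t(s,a)=\mathbf 1\{a\ne\expert_t(s)\}$. Thus $u=1$ and \eqref{eq:pdl} is an equality.

\begin{theorem}[In-class learners]\label{thm:inclass}
Let $T\ge2$, $C\ge4$, $\epsilon>0$ and $N<\infty$. For every in-class learner with an exact simulator, there is a hard instance for $\epsilon$ with density ratio at most $C$ on which
\[
\E\err(\learner)\ge\tfrac1{50}\min\{1,\,C\epsilon,\,T\epsilon\}.
\]
\end{theorem}
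\begin{proof}See Appendix~\ref{app:inclass}.\end{proof}

With finite data, then, reweighting has the same worst-case order of error as behavior cloning.

\section{Approach}

We call our method \dm{} (disagreement matching). Fix $\alpha,\delta\in(0,1]$ and assume throughout this section that
\[
N\ge\ell/\alpha,\qquad \ell=\log(4T|\Pi|/\delta).
\]
The \emph{disagreement} of a policy $\mu$ with a rule $\pi$ at time $t$ is
\[
D^\mu_t(\pi)=\E_\mu[1-\pi(a_t|s_t)].
\]
It involves no expert labels. The expert's own disagreement is $L^*_t(\pi)$. Let $\hat L_t(\pi)$ be its empirical value on the demonstrations, and define the budget
\begin{equation}\label{eq:U}
U_t(\pi)=\min\Bigl\{1,\ \bigl(\hat L_t(\pi)^{1/2}+\alpha^{1/2}\bigr)^2+\alpha\Bigr\}.
\end{equation}

\subsection{Matching Disagreements with an Exact Simulator}

With an exact simulator, \dm{} returns any policy such that
\begin{equation}\label{eq:lp}
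D^{\learner}_t(\pi)\le U_t(\pi)\qquad\text{for all }t\le T,\ \pi\in\Pi,
\end{equation}
and an arbitrary policy if there is none. The constraints are linear in the occupancies $d_t^{\learner}$. A Markov solution can therefore be found by a linear program of size polynomial in $|\mathcal S|,A,T,|\Pi|$.

\begin{theorem}[\dm{}, exact simulator]\label{thm:exact}
For every MDP, expert and class $\Pi$, with probability at least $1-\delta$ the system \eqref{eq:lp} is feasible and every solution satisfies $\err(\learner)\le2(\epsilon+4\sqrt{\alpha\epsilon}+6\alpha)$. Consequently
\[
J(\learner)\le J(\expert)+2uT\bigl(\epsilon+4\sqrt{\alpha\epsilon}+6\alpha\bigr).
\]
Here $\epsilon=\epsilon(\nu)\le\eb$, where $\nu$ follows either $\learner$ or $\expert$ for the whole episode, each with probability $1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

As in the analysis of \textsc{DAgger}, $\epsilon$ is the best loss in hindsight on a mixture of visited distributions, and the learner need not know it. The proof uses finiteness of $\Pi$ only for uniform concentration of $\hat L_t$.

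\subsection{Iterative Training with a Sampling Simulator}

With a sampling simulator we relax the budgets by a factor $1+\kappa$ and solve \eqref{eq:lp} as a game. An adversary keeps a distribution $q_t$ over rules for each time step. The learner answers with a policy $\textsc{Plan}(q)$, described in Appendix~\ref{app:plan}. That policy starts from the action probabilities suggested by $q_t$ and corrects them using nested rollouts.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \dm{} with a sampling simulator}

\smallskip
Compute $U_t$ by \eqref{eq:U}. Set $K=\lceil2\ell/\alpha^2\rceil$ and $\lambda=\sqrt{8\ell/K}/(2+\kappa)$. For $i=1,\dots,K$:
\begin{enumerate}
\item For each $t$, set $q^i_t(\pi)\propto\exp\bigl(\lambda\sum_{j<i}x^j_t(\pi)\bigr)$.
\item Let $\mu^i=\textsc{Plan}(q^i)$, and simulate one episode $(s^i_t,a^i_t)_{t\le T}$ of $\mu^i$.
\item Set $x^i_t(\pi)=1-\pi(a^i_t|s^i_t)-(1+\kappa)U_t(\pi)$.
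\end{enumerate}
Return the policy $\learner$ that draws $i$ uniformly at the start of an episode and follows $\mu^i$.
\end{minipage}}
\end{center}

Planning is cheaper when mistakes can be repaired.

\begin{definition}[Multi-step recoverability]\label{def:rec}
Let $k\ge1$. An instance is \emph{$(k,\zeta)$-recoverable} if, for every time $t$ and every state $s$ reachable at time $t$, some policy $\nu$ started at $(t,s)$ satisfies
\[
\sum_{j=t}^T\bigl(\TV(d^\nu_j,d^*_j)-\zeta\bigr)_+\le k .
\]
\end{definition}

The policy $\nu$ need not be known or in-class. The condition holds if some policy brings the state distribution within $\zeta$ of the expert's in $k$ steps, since it can follow the expert afterwards. For $k=1$, this sufficient condition is the total variation form of one-step recoverability in \cite{spencer}.

\begin{theorem}[\dm{}, sampling simulator]\label{thm:sample}
Let $\alpha\le\kappa\le T$. With probability at least $1-\delta$, Algorithm~1 returns a policy with $\err(\learner)\le(2+\kappa)(\eb+4\sqrt{\alpha\eb}+6\alpha)$. Consequently
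\[
J(\learner)\le J(\expert)+(2+\kappa)\,uT\bigl(\eb+4\sqrt{\alpha\eb}+6\alpha\bigr).
\]
The number $M$ of simulator calls in training and in one episode of execution satisfies the following bounds, with absolute constants.
\begin{enumerate}
\item[(i)] On every instance, $M\le\ell\exp\bigl(O((1+T/\kappa)\log^2(TA/\alpha))\bigr)$.
\item[(ii)] If the instance is $(k,\alpha)$-recoverable for a known $k$, and $\kappa\le1$, then $\textsc{Plan}$ can be implemented so that $M\le T\ell\exp\bigl(O(k\kappa^{-2}\log^3(kA/\alpha))\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:plan} and~\ref{app:sample}.\end{proof}

\section{Evaluation: Matching Lower Bounds}

We evaluate \dm{} against all learners that do not query the expert. All budgets below are fixed independently of $|\mathcal S|$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\epsilon>0$ and $N<\infty$. In each case below, every learner has a hard instance for $\epsilon$, with two actions, that has the stated properties.
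\begin{enumerate}
\item[(a)] The simulator is exact, $h\ge4$ divides $T$, and $\epsilon\le1/h$. The instance is $(h,0)$-recoverable and
\[\E\err(\learner)\ge\bigl(2-\tfrac3{h-2}\bigr)\epsilon.\]
\item[(b)] The learner has any finite budget of sampling calls in training, and at most $M\ge0$ calls during the evaluated episode. Also $2\le C<\infty$ and $k:=\lceil\log_2(2M+2)\rceil\le T/2$. The instance has density ratio at most $C$ and
\[\E\err(\learner)\ge\tfrac1{25}\min\{1,\,C\epsilon,\,T\epsilon/k\}.\]
\item[(c)] The learner makes at most $M$ sampling calls in total, and an integer $k\le T/2$ satisfies $M+T\le2^{k-2}$. The instance is $(2k,0)$-recoverable and
\[\E\err(\learner)\ge\tfrac19\min\{1,\,T\epsilon/k\}.\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (a), with $h\to\infty$, shows that the constant $2$ cannot be lowered. Part (b), with $M=0$, shows that a sampling simulator must remain available at execution time. Part (c) and Theorem~\ref{thm:sample}(ii) exhibit a threshold. When $\log T\lesssim k\ll T$, the best factor drops from at least order $T/k$ to a constant at $\log M=\tilde\Theta(k)$. Without recoverability, the transition is gradual.

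\begin{corollary}\label{cor}
Let $0<\epsilon<1$, $\delta=\epsilon$, $|\Pi|\ge2$, $2\le C\le\infty$, $N\ge\ell/\epsilon$, $M\ge\ell^2$ and $\lceil\log_2(2M+2)\rceil\le T/2$. Over instances with $\eb\le\epsilon$ and density ratio at most $C$ (unrestricted if $C=\infty$), the minimax value of $\E\err(\learner)$ with $M$ sampling calls equals
\[
\min\Bigl\{1,\ \epsilon\cdot\min\Bigl\{C,\frac{T}{\log M}\Bigr\}\Bigr\}
\]
up to a factor $O(\log^2(TA/\epsilon))$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Access & Factor & Source\\
\midrule
Interactive expert & at most $1$ & \cite{rb10}\\
Exact simulator, in-class learner & $\Theta(\min\{C,T\})$ & Theorem~\ref{thm:inclass}, Appendix~\ref{app:cor}\\
Exact simulator & $2$ & Theorems~\ref{thm:exact}, \ref{thm:lower}(a)\\
$M$ calls, $\log M\lesssim T$ & $\tilde\Theta(\min\{C,T/\log M\})$ & Corollary~\ref{cor}\\
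$T\ell\,e^{\tilde O(k/\kappa^2)}$ calls, $k$-step recovery & at most $2+\kappa$ & Theorem~\ref{thm:sample}(ii)\\
\bottomrule
\end{tabular}
\caption{Worst-case factor multiplying $uT\eb$, for small $\eb$ and large finite $N$.}
\end{table}

\section{Discussion}

Feedback causes covariate shift, but it also lets the learner choose the distribution on which it is tested. Using this freedom, a simulator replaces an interactive expert at the price of a factor $2$, in all three regimes. With a sampling simulator, expert queries can still save an exponential amount of search.

The comparison with Theorem~\ref{thm:alice} has limits. If a ratio estimate with $\gamma\ll\epsilon$ is supplied, that theorem has the better constant. Its loss is measured along an in-class policy, whereas ours is measured on a mixture of the expert and a policy that may leave the class, and this can be larger. Theorem~\ref{thm:inclass} and Appendix~\ref{app:rollin} show that neither an in-class learner nor an in-class benchmark allows a result like ours. Our implementation also enumerates $\Pi$, and we report no experiments. It remains open to replace enumeration by a classification oracle, to find the exact constant for each finite $C$, and to close the logarithmic gaps.

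\appendix
\section{Appendix}

Each lower bound draws an instance at random and bounds the average error. Some fixed instance is then at least as bad. In these constructions $\Pi=\{\pi^0,\pi^1\}$, the symbol $\safe$ denotes a state at which the expert and both rules play $0$, and $n$ is an integer taken large after all budgets are fixed.

\subsection{Proof of Theorem~\ref{thm:inclass} (In-Class Learners)}\label{app:inclass}

\begin{proof}
Let $A=\lfloor C/4\rfloor+1\ge2$, $\mathcal A=\{0,\dots,A-1\}$ and $p=\frac1{10}\min\{1,C\epsilon,T\epsilon\}$. The states are $\safe$, a \emph{gate}, \emph{selectors} $(i,z)\in[n]\times[2A-2]$, and \emph{pits} $[i,a]$ with $i\in[n]$, $a\in\mathcal A$. The pits and $\safe$ are absorbing. An episode starts at the gate with probability $p$, at a uniform selector with probability $p/A$, and at $\safe$ otherwise. At the gate, action $0$ leads to a uniform pit and all other actions lead to $\safe$. At $(i,z)$, action $a$ leads to $[i,a]$. The rule $\pi^j$ plays $j$ in pits and $0$ elsewhere.

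Only the expert is random. Draw a fair bit $\theta$. Independently for each $i$, draw a uniform action $\omega_i$, and then a uniform map $\phi_i:[2A-2]\to\mathcal A$ among those that take the value $\omega_i$ exactly $A-1$ times and every other value once. The expert plays $1$ at the gate, $\phi_i(z)$ at $(i,z)$, $1-\theta$ at $[i,\omega_i]$, and $\theta$ in all other pits.

At times $t\ge2$, any policy puts mass at most $2p/(nA)$ on each pit, and the expert puts at least $p/(nA(2A-2))$. No policy puts more mass on $\safe$ than the expert. So the density ratio is at most $4(A-1)\le C$. Under any policy, $\pi^\theta$ has loss at most $2p$ at time $1$. Later it errs only on the pits $[i,\omega_i]$, whose total mass is at most $2p/A$. Hence $\eb\le2p/T+8p/C\le\epsilon$.

Suppose the evaluated episode starts at the gate. An in-class learner plays $0$ and enters a uniform pit $[i,a]$. With probability at least $1-(N+1)^2/n$, the index $i$ and the indices met in the demonstrations are all distinct. Condition on this event. In a demonstration starting at $(i',z)$, the event $\phi_{i'}(z)=\omega_{i'}$ has probability $1/2$ and, by symmetry, is independent of $(i',z,\phi_{i'}(z),\theta)$. The action shown in its pit is thus a fresh fair bit. So everything the learner observes is independent of $(\theta,\omega_i)$, and each of its actions in $[i,a]$ is wrong with probability at least $1/2$. For large $n$,
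\[
\E\err(\learner)\ge p\Bigl(1-\frac{(N+1)^2}n\Bigr)\frac{T-1}{2T}\ge\frac p5 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Simulator)}\label{app:exact}

For an average $\hat L$ of $N$ i.i.d.\ variables in $[0,1]$ with mean $L$, the probability that $\hat L$ lies beyond $y$, on the side away from $L$, is at most $e^{-N\,\mathrm{kl}(y,L)}$ \cite[Theorem~1]{hoeffding}. Here $\mathrm{kl}$ is the Bernoulli relative entropy. It dominates the squared Hellinger distance, so $\mathrm{kl}(y,L)\ge(\sqrt y-\sqrt L)^2$. Therefore the event
\[
\mathcal E=\bigl\{\,|\hat L_t(\pi)^{1/2}-L^*_t(\pi)^{1/2}|\le\alpha^{1/2}\ \text{ for all }t,\pi\,\bigr\}
\]
has probability at least $1-2T|\Pi|e^{-\ell}=1-\delta/2$. We always have $\alpha\le U_t\le1$. On $\mathcal E$,
\begin{equation}\label{eq:conf}
\min\{1,L^*_t(\pi)+\alpha\}\le U_t(\pi)\le L^*_t(\pi)+4\sqrt{\alpha L^*_t(\pi)}+5\alpha .
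\end{equation}

\begin{lemma}\label{lem:transfer}
Assume $\mathcal E$ and let $\kappa\ge0$. Suppose that for all $\pi_1,\dots,\pi_T\in\Pi$,
\begin{equation}\label{eq:relaxed}
\frac1T\sum_t\bigl[D^\mu_t(\pi_t)-(1+\kappa)U_t(\pi_t)\bigr]\le(2+\kappa)\alpha .
\end{equation}
Let $\nu$ follow $\mu$ with probability $1/(2+\kappa)$ and $\expert$ otherwise. Then
\[
\err(\mu)\le(2+\kappa)\bigl(\epsilon(\nu)+4\sqrt{\alpha\epsilon(\nu)}+6\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Let $\pi_t$ minimize $L^\nu_t$, with value $\epsilon_t$. Given $(s_t,a_t)\sim d^\mu_t$, draw $a'\sim\pi_t(s_t)$ and $a^*\sim\expert_t(s_t)$ independently. If $a_t\ne a^*$, then $a_t\ne a'$ or $a'\ne a^*$. Together with \eqref{eq:relaxed}, this gives
\[
\err(\mu)\le\frac1T\sum_t\bigl[D^\mu_t(\pi_t)+L^\mu_t(\pi_t)\bigr]
\le\frac1T\sum_t\bigl[L^\mu_t(\pi_t)+(1+\kappa)U_t(\pi_t)\bigr]+(2+\kappa)\alpha .
\]
By the choice of $\nu$, we have $L^\mu_t(\pi_t)+(1+\kappa)L^*_t(\pi_t)=(2+\kappa)\epsilon_t$. In particular $(1+\kappa)\sqrt{L^*_t(\pi_t)}\le(2+\kappa)\sqrt{\epsilon_t}$. By \eqref{eq:conf}, the $t$-th term of the last sum is at most $(2+\kappa)(\epsilon_t+4\sqrt{\alpha\epsilon_t}+5\alpha)$. Average over $t$ and use concavity of the square root.
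\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
On $\mathcal E$ the expert satisfies \eqref{eq:lp}, by \eqref{eq:conf}. Every solution satisfies \eqref{eq:relaxed} with $\kappa=0$. Apply Lemma~\ref{lem:transfer} and \eqref{eq:pdl}.
\end{proof}

\subsection{The Planner}\label{app:plan}

\begin{lemma}\label{lem:plan}
In either case of Theorem~\ref{thm:sample}, for all $q_1,\dots,q_T\in\Delta(\Pi)$ one can implement a policy $\mu=\textsc{Plan}(q)$ such that, on $\mathcal E$,
\[
\sum_t\ip{q_t}{D^\mu_t}\le(1+\kappa)\sum_t\ip{q_t}{U_t}.
\]
One decision of $\mu$ uses $\exp(O((1+T/\kappa)\log^2(TA/\alpha)))$ calls in case (i), and $\exp(O(k\kappa^{-2}\log^3(kA/\alpha)))$ calls in case (ii).
\end{lemma}

\paragraph{A regularized problem.}
Put $w_t=\ip{q_t}{U_t}\in[\alpha,1]$ and $\Lambda=\log(2A/\alpha)>1$. Define a cost and a reference policy, both known to the learner:
\[
g_t(s,a)=1-\sum_\pi q_t(\pi)\pi(a|s),\qquad
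b_t(a|s)=\Bigl(1-\frac\alpha2\Bigr)\bigl(1-g_t(s,a)\bigr)+\frac{\alpha}{2A}.
\]
Then $\E_\mu g_t=\ip{q_t}{D^\mu_t}$. As a function of $g_t\in[0,1]$, the quantity $-\log b_t$ is convex, is at most $\alpha$ at $0$, and equals $\Lambda$ at $1$. Hence
\begin{equation}\label{eq:logb}
-\log b_t\le\alpha+\Lambda g_t .
\end{equation}

Fix a time interval $I=[t_0,t_1]$ with $|I|\le H$, and a weight $\eta>0$. A \emph{controller} $\mu$ uses fresh randomness at each $(t,s)$ to produce a distribution $p_t\in\Delta(\mathcal A)$, and then plays $a_t\sim p_t$. Define
\[
F^\mu_\eta(t,s)=\E_\mu\Bigl[\sum_{j=t}^{t_1}\bigl(\eta g_j(s_j,a_j)+\KL(p_j\|b_j(s_j))\bigr)\Bigm|s_t=s\Bigr]
\]
and $Q^\mu_\eta(t,s,a)=\eta g_t(s,a)+\E_{s'\sim P_t(\cdot|s,a)}F^\mu_\eta(t+1,s')$. Define $F^\circ_\eta$ by $F^\circ_\eta(t_1+1,\cdot)=0$ and
\[
Q^\circ_\eta(t,s,a)=\eta g_t(s,a)+\E_{s'}F^\circ_\eta(t+1,s'),\qquad
F^\circ_\eta(t,s)=-\log\sum_ab_t(a|s)e^{-Q^\circ_\eta(t,s,a)} .
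\]
We drop $\eta$, $t$ and $s$ when they are clear. With $p^\circ=b\,e^{F^\circ-Q^\circ}$, every $p\in\Delta(\mathcal A)$ satisfies $\ip p{Q^\circ}+\KL(p\|b)=F^\circ+\KL(p\|p^\circ)$. Thus $Z=F^\mu-F^\circ$ obeys
\begin{equation}\label{eq:Z}
Z(t,s)=\E\bigl[\KL(p_t\|p^\circ)+\ip{p_t}{z}\bigr],\qquad z(a)=\E_{s'\sim P_t(\cdot|s,a)}Z(t+1,s').
\end{equation}
In particular $Z\ge0$. The \emph{gap} of $\mu$ is the maximum of $Z(t,s)$ over reachable $(t,s)$ with $t\in I$. The function $F^\circ_\eta$ is nonnegative and nondecreasing in $\eta$. Also $F^\circ\le Q^\circ(a)-\log b(a)$ for every $a$. Unrolling this along any policy $\nu$ started at $(t,s)$, and using \eqref{eq:logb}, gives
\begin{equation}\label{eq:compare}
F^\circ_\eta(t,s)\le(\eta+\Lambda)\sum_{j=t}^{t_1}\E_\nu\, g_j(s_j,a_j)+\alpha|I| .
\end{equation}

\paragraph{One improvement step.}
Let $\sigma=\alpha/8$ and $m=\lceil4AH^4(\eta+\Lambda)^2/\sigma^2\rceil$. Given a controller $\mu$, define a controller $\mu'$ as follows. At $(t,s)$, for each action $a$, simulate $m$ independent rollouts that play $a$ and then follow $\mu$ up to time $t_1$. Let $\hat Q(a)$ be the average of their returns $\eta g_t(s,a)+\sum_{j>t}(\eta g_j+\KL(p_j\|b_j))$. Produce $\hat p\propto b\,e^{-\hat Q}$.

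If one decision of $\mu$ uses at most $c$ calls, one decision of $\mu'$ uses at most $AmH(1+c)$. So each step multiplies $1+c$ by at most $2AmH$. The controller $b$ uses no calls.

\begin{lemma}\label{lem:step}
If $\mu$ has gap at most $\Delta$, then $\mu'$ has gap at most $\Delta-1+e^{-\Delta}+\sigma$. Consequently $d(\Delta)=\lceil2\Delta\rceil+\lceil\log_2(2/\alpha)\rceil$ steps reduce the gap to at most $\alpha$.
\end{lemma}

\begin{proof}
The function $\psi(x)=x-e^{-\Delta}(e^x-1)$ is concave and nondecreasing on $[0,\Delta]$, and $\psi(0)=0$. Write $Z'=F^{\mu'}-F^\circ$. We prove by backward induction that, at reachable states,
\begin{equation}\label{eq:ind}
Z'(t,s)\le\psi(Z(t,s))+(t_1+1-t)\sigma/H .
\end{equation}
Both sides vanish at $t_1+1$. Fix $(t,s)$. By \eqref{eq:Z} for $\mu'$, the induction hypothesis and Jensen's inequality,
\[
Z'(t,s)\le\E\bigl[\KL(\hat p\|p^\circ)+\ip{\hat p}{\psi(z)}\bigr]+(t_1-t)\sigma/H .
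\]
The function $\Phi(p)=\KL(p\|p^\circ)+\ip pz$ has minimum $y=-\log\ip{p^\circ}{e^{-z}}$, attained at $\tilde p=p^\circ e^{y-z}$. By \eqref{eq:Z} we have $0\le y\le Z(t,s)\le\Delta$. Also $\ip{\tilde p}{e^z}=e^y$.

Let $\xi=\|\hat Q-Q^\mu\|_\infty$. Since $Q^\mu=Q^\circ+z$, the distribution $\hat p$ is proportional to $\tilde p\,e^{-(\hat Q-Q^\mu)}$ and minimizes $\Phi(p)+\ip p{\hat Q-Q^\mu}$. Therefore $\hat p\ge e^{-2\xi}\tilde p$ and $\Phi(\hat p)\le y+2\xi$. It follows that
\begin{align*}
\KL(\hat p\|p^\circ)+\ip{\hat p}{\psi(z)}
&=\Phi(\hat p)-e^{-\Delta}\bigl(\ip{\hat p}{e^z}-1\bigr)\\
&\le y+2\xi-e^{-\Delta}\bigl(e^{y-2\xi}-1\bigr)
\le\psi(y)+4\xi\le\psi(Z(t,s))+4\xi .
\end{align*}
Each return lies in $[0,H(\eta+\Lambda)]$ and has mean $Q^\mu(a)$. Bounding $\xi^2$ by the sum of squared errors gives $4\E\xi\le2H(\eta+\Lambda)\sqrt{A/m}\le\sigma/H$. This proves \eqref{eq:ind}. The first claim follows because $\psi(\Delta)=\Delta-1+e^{-\Delta}$.

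While $\Delta\ge1$, a step lowers the bound by at least $1-e^{-1}-1/8>1/2$. Once $\Delta\le1$, the new bound is at most $\Delta/2+\sigma$. After $r$ further steps it is at most $2^{-r}+2\sigma$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Write $W_I=\sum_{t\in I}w_t\ge\alpha|I|$ and $W=W_{[1,T]}$. Suppose that $I$ starts at time $1$ and that $\mu$ has gap at most $\alpha$ on $I$. By \eqref{eq:conf}, $\E_{\expert}g_t\le w_t$. Apply \eqref{eq:compare} with $\nu=\expert$ and average over $s_1$:
\begin{equation}\label{eq:first}
\eta\sum_{t\in I}\E_\mu g_t\le\E F^\mu_\eta(1,s_1)\le(\eta+\Lambda)W_I+\alpha|I|+\alpha\le(\eta+3\Lambda)W_I .
\end{equation}

\emph{Case (i).} Take $I=[1,T]$, $H=T$ and $\eta=3\Lambda/\kappa$. The controller $b$ has gap at most $\eta T$. Let $\mu$ be the result of $d(\eta T)=O((1+T/\kappa)\Lambda)$ improvement steps. Then \eqref{eq:first} gives $\sum_t\E_\mu g_t\le(1+\kappa)W$. Since $\kappa\ge\alpha$, we have $\log(2AmH)=O(\log(TA/\alpha))$, which gives the bound on calls.

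\emph{Case (ii).} Take $\eta=9\Lambda/\kappa$. Cut $[1,T]$ into consecutive blocks, closing a block as soon as $W_I\ge3k/\kappa$. The last block may have smaller weight. Every block has $W_I\le4k/\kappa$, and hence length at most $H=\lceil4k/(\kappa\alpha)\rceil$. There are at most $1+\kappa W/(3k)$ blocks.

Fix a block $I$ and a reachable $(t,s)$ with $t\in I$. Let $\nu$ be the policy of Definition~\ref{def:rec}, and put $\tau_j=\TV(d^\nu_j,d^*_j)$. For every rule $\pi$, \eqref{eq:conf} gives
\[
\E_\nu[1-\pi(a_j|s_j)]\le\min\{1,L^*_j(\pi)+\tau_j\}\le U_j(\pi)+(\tau_j-\alpha)_+ .
\]
Average over $\pi\sim q_j$ and apply \eqref{eq:compare}:
\begin{equation}\label{eq:block}
F^\circ_\eta(t,s)+\alpha\le(\eta+3\Lambda)(W_I+k)\le R:=60k\Lambda/\kappa^2 .
\end{equation}

We reach the weight $\eta$ by doubling. Let $r=\lceil\log_2(\eta H)\rceil$ and $\eta_j=2^{j-r}\eta$ for $0\le j\le r$. At weight $\eta_0$ the controller $b$ has gap at most $1$. If $\mu$ has gap at most $\alpha$ at weight $\eta_j$ with $j<r$, then
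\[
F^\mu_{2\eta_j}-F^\circ_{2\eta_j}\le2F^\mu_{\eta_j}-F^\circ_{\eta_j}\le F^\circ_{\eta_j}+2\alpha\le R+2 .
\]
So $d(R+2)$ steps at each weight yield a controller with gap at most $\alpha$ at weight $\eta$. The number of steps is $(r+1)\,d(R+2)=O(k\kappa^{-2}\log^2(kA/\alpha))$, and $\log(2AmH)=O(\log(kA/\alpha))$ at every step. This gives the bound on calls.

Let $\mu$ run these controllers block by block. On the first block, \eqref{eq:first} applies. On each later block, \eqref{eq:block} gives $\sum_{t\in I}\E_\mu g_t\le(1+\kappa/3)(W_I+k)$, whatever the state of entry. Summing over blocks and using $\kappa\le1$,
\[
\sum_t\E_\mu g_t\le(1+\kappa/3)(W+\kappa W/3)\le(1+\kappa)W.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample} (Sampling Simulator)}\label{app:sample}

\begin{proof}
Condition on demonstrations for which $\mathcal E$ holds. For gains in an interval of length $B$, exponential weights has regret at most $\log|\Pi|/\lambda+\lambda KB^2/8$ on every sequence \cite[Theorem~2.2]{cbl06}. Here $B=2+\kappa$. With $Y^i_t(\pi)=x^i_t(\pi)-\ip{q^i_t}{x^i_t}$, we obtain for all $t,\pi$
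\[
\sum_{i=1}^KY^i_t(\pi)\le(2+\kappa)\sqrt{K\ell/2}.
\]
Let $\E_i$ denote expectation given the rounds before $i$. Given those rounds, $Y^i_t(\pi)$ lies in a fixed interval of length $2$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-T|\Pi|e^{-\ell}=1-\delta/4$,
\[
\sum_i\bigl(\E_iY^i_t(\pi)-Y^i_t(\pi)\bigr)\le\sqrt{2K\ell}\qquad\text{for all }t,\pi .
\]
On this event, $\frac1K\sum_i\E_iY^i_t(\pi)\le(2+\kappa)\sqrt{2\ell/K}\le(2+\kappa)\alpha$.

Now $\E_ix^i_t=D^{\mu^i}_t-(1+\kappa)U_t$. Lemma~\ref{lem:plan} says that $\sum_t\ip{q^i_t}{\E_ix^i_t}\le0$ for every $i$. Since $D^{\learner}_t=\frac1K\sum_iD^{\mu^i}_t$, for all $\pi_1,\dots,\pi_T$ we have
\[
\sum_t\bigl[D^{\learner}_t(\pi_t)-(1+\kappa)U_t(\pi_t)\bigr]
\le\sum_t\frac1K\sum_i\E_iY^i_t(\pi_t)\le(2+\kappa)\alpha T .
\]
This is \eqref{eq:relaxed}. Lemma~\ref{lem:transfer}, the bound $\epsilon(\nu)\le\eb$ and \eqref{eq:pdl} give the guarantee. Training and one execution involve $(K+1)T=O(T\ell/\alpha^2)$ decisions and transitions, so the bounds on $M$ follow from Lemma~\ref{lem:plan}.
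\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Optimality)}\label{app:lower}

\begin{proof}[Proof of (a)]
Divide time into rounds of $h$ steps, and put $p=h\epsilon$ and $h'=h-2$. At the start of each round the state is redrawn, independently of the past. It is $\safe$ with probability $1-p$, and otherwise $(x,0)$ with $x$ uniform in $[n]$. The second coordinate is a flag. Playing $1$ in any of the first $h'$ steps sets the flag to $1$. Nothing else changes within a round.

Draw a fair bit $\theta$ and independent uniform indices $\omega_r(x)\in[h']$, one for each round $r$ and each $x$. In the first $h'$ steps of round $r$, the expert plays $1$ at step $\omega_r(x)$ and $0$ otherwise, whatever the flag. In the last two steps it plays $\theta$ if the flag is $0$, and $0$ if the flag is $1$. The rule $\pi^j$ plays $j$ at states with flag $0$, and $0$ elsewhere.

Using $\pi^0$ for $h'$ steps and then $\pi^\theta$ gives one mistake per round spent away from $\safe$, on the states of any policy. So $\eb\le p/h=\epsilon$. The redraws make the instance $(h,0)$-recoverable.

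The dynamics do not depend on $(\theta,\omega)$. The demonstrations do not depend on $\theta$, because the expert always sets the flag. Condition on the demonstrations and on the evaluated trajectory. Consider a round $r$ whose label $x$ does not appear in round $r$ of any demonstration. Then $\theta$ and $\omega_r(x)$ are still uniform. If the learner plays $1$ in $j$ of the first $h'$ steps, its expected number of mistakes in those steps is
\[
j(1-1/h')+(h'-j)/h'=1+j(1-2/h').
\]
For $j\ge1$ this is at least $2-2/h'$. For $j=0$ it is $1$, and the last two steps add one more expected mistake. Thus $\E\err(\learner)\ge(1-N/n)(2-2/h')\epsilon$. Take $n$ large.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p=\frac13\min\{1,C\epsilon,T\epsilon/k\}$. At each time $t$ the states are the absorbing state $\safe$ and $3n$ labels. Partition the labels uniformly at random, independently for each $t$, into parts $\mathsf G_t,\mathsf B^0_t,\mathsf B^1_t$ of size $n$. Give every label at every time an independent fair bit, its \emph{key}, and draw a fair bit $\theta$. Entering a part always means drawing a uniform label from it.

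An episode starts in $\mathsf G_1$ with probability $p$, in each $\mathsf B^j_1$ with probability $p/(C-1)$, and at $\safe$ otherwise. From $\mathsf G_t$, playing the key leads to $\mathsf G_{t+1}$ if $t<k$, and to $\safe$ if $t\ge k$. The other action leads to $\mathsf B^\theta_{t+1}$. From $\mathsf B^j_t$ both actions lead to $\mathsf B^j_{t+1}$. The expert plays the key on $\mathsf G_t$ and plays $j$ on $\mathsf B^j_t$. The rule $\pi^j$ plays $j$ on every label.

Under any policy the state is uniform within each part. Only $\mathsf B^\theta_t$ can have more mass than under the expert, and the excess is at most $p$. So the density ratio is at most $C$. The rule $\pi^\theta$ errs only on $\mathsf B^{1-\theta}_t$ and on $\mathsf G_t$, which is unreachable for $t>k$. So $\eb\le p/(C-1)+pk/T\le2p/C+pk/T\le\epsilon$.

Let $n_0$ bound the number of states drawn in the demonstrations, the simulator calls and the evaluated episode. Reveal parts and keys only as labels are drawn. Each draw repeats an earlier label with probability at most $n_0/n$. Otherwise, by exchangeability, it is uniform among unused labels and has a fresh key. So, up to total variation $n_0^2/n$, we may analyze the process in which every drawn label is fresh in this way.

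In that process, merge the types $\mathsf B^0$ and $\mathsf B^1$. The joint law of the learner's observations and the merged types does not depend on $\theta$. Indeed, a superscript is visible only through an expert action, and the expert never takes a transition that involves $\theta$. Let $\mathcal F$ be the event that the evaluated episode starts in $\mathsf G_1$ and is not at $\safe$ at time $k+1$. Then $\theta$ is independent of $\mathcal F$ and the learner's actions jointly. On $\mathcal F$ the expert's action is $\theta$ at all times $t>k$, so each of these steps is a mistake with conditional probability $1/2$.

It remains to bound $\Pr(\mathcal F)$. Condition on $s_1\in\mathsf G_1$, and consider the tree of states generated from $s_1$ by real or simulated transitions. A transition out of a time-$k$ node returns $\safe$ exactly when the $k$ actions along its path equal the $k$ keys. Consider a reference run in which all such transitions return fresh labels. This run is independent of the keys in the tree, and it contains at most $M+1$ such transitions. The true run agrees with it unless one of them matches its keys, which has probability at most $(M+1)2^{-k}\le1/2$. So $\Pr(\mathcal F)\ge p/2$, and
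\[
\E\err(\learner)\ge\frac p4\cdot\frac{T-k}T-\frac{n_0^2}n\ge\frac p8-\frac{n_0^2}n .
\]
Take $n$ large.
\end{proof}

\begin{proof}[Proof of (c)]
Let $p=\min\{1,T\epsilon/k\}$. Divide time into rounds of $k$ steps, the last possibly incomplete. The states are the absorbing state $\safe$ and pairs $(x,v)$, where $x\in\{0,\dots,n\}$ and $v$ lists the actions played so far in the current round. An episode starts at $(x,\emptyset)$, with $x$ uniform in $[n]$, with probability $p$, and at $\safe$ otherwise. At the end of a round the state moves to $\safe$ if the $k$ actions spell that round's password, and to $(0,\emptyset)$ otherwise.

The first password is $\omega(x)\in\{0,1\}^k$. Later passwords are consecutive segments of $\theta_{k+1},\dots,\theta_T$. All these bits are independent and fair. Away from $\safe$, the expert plays the current bit of the password, and $\pi^j$ plays $j$.

For $t>k$ the rule $\pi^{\theta_t}$ has no error, so $\eb\le pk/T\le\epsilon$. From any reachable state, following the expert reaches $\safe$ or the horizon within $2k$ steps. The expert itself is at $\safe$ from time $k+1$ on. Hence the instance is $(2k,0)$-recoverable, and the demonstrations reveal nothing about $\theta$.

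Condition on the demonstrations and on an initial state $(x,\emptyset)$ whose label $x$ does not appear in them. Such a start has probability at least $p(1-N/n)$. Consider a reference run, covering training and execution, in which every attempt at an undemonstrated password fails. This run is independent of those passwords. In it, the evaluated episode never reaches $\safe$, and $a_t\ne\theta_t$ with probability $1/2$ for each $t>k$. It contains at most $M+T$ attempts, so the true run differs from it with probability at most $(M+T)2^{-k}\le1/4$. Each step $t>k$ is therefore a mistake with probability at least $1/4$. This gives $\E\err(\learner)\ge p(1-N/n)/8\ge p/9$ for large $n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(b), applied with $\min\{C,T\}$ in place of $C$. Further actions can be added with the transitions of action $0$, and further rules can be added that differ only on unreachable states.

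For the upper bound set $\alpha=\epsilon$. The failure events contribute at most $\delta=\epsilon$ to the expected error. First consider behavior cloning, which takes $\learner_t$ to minimize $\hat L_t$. On $\mathcal E$ we have $L^*_t(\learner_t)^{1/2}\le\min_\pi L^*_t(\pi)^{1/2}+2\sqrt\epsilon$, so $\frac1T\sum_tL^*_t(\learner_t)\le9\epsilon$. A change of measure gives $\err(\learner)\le9C\epsilon$. Coupling the learner with the expert until their first mismatch shows that any mismatch occurs with probability at most $\sum_tL^*_t(\learner_t)$. Hence also $\err(\learner)\le9T\epsilon$.

Now let $\kappa=cT\log^2(TA/\epsilon)/\log M$ for a large absolute constant $c$. Then $\kappa\ge1$, because $\log M\le T$. If $\kappa>\min\{C,T\}$, use behavior cloning. Otherwise Theorem~\ref{thm:sample}(i) uses at most $\ell\sqrt M\le M$ calls and gives $\err(\learner)\le11(2+\kappa)\epsilon\le33\kappa\epsilon$. In both cases the expected error is $O(\epsilon\min\{C,\kappa\})$, and it is always at most $1$.
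\end{proof}

\subsection{Why Out-of-Class Roll-Ins Matter}\label{app:rollin}

The supremum defining $\eb$ cannot be restricted to mixtures of the expert and in-class policies, even with an exact simulator. Let $T\ge2$ and $\mathcal A=\{0,1,2\}$. The initial state $x$ is uniform in $[n]$, and action $a$ leads to an absorbing state $(x,a)$. Draw a fair bit $\theta$ and independent uniform $\omega(x)\in\{1,2\}$. The expert plays $\omega(x)$ at $x$, $\theta$ at $(x,0)$, $0$ at $(x,\omega(x))$, and $1$ at $(x,3-\omega(x))$. The rule $\pi^j$ plays $j$ at the states $(x,0)$ and $0$ elsewhere.

Along the expert or any in-class policy, $\pi^\theta$ errs only at time $1$. So the restricted supremum is at most $1/T$. Yet if $x$ is absent from the demonstrations, then after any first action the expert's action is a fair bit independent of the learner's observations. Every learner without expert queries therefore has $\E\err(\learner)\ge(1-N/n)(T-1)/(2T)$, which is at least $1/5$ for large $n$.

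\end{document}
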